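# Wavelet density estimation for stratified samples with unknown monotone biasing functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M\ge2$ size-biased samples, each of size $n$, from a common density on $[0,1]$, when the biasing functions are known only to be nondecreasing. The densities compatible with the observed ones have a largest element. It gives the sharp upper bound on the population mean, and it is the true density when the biasing functions have no common increasing factor. Suppose that the observed densities are bounded away from zero and lie in a Hölder ball of order $s>1$. For fixed $M$, we prove that the minimax error for this density, and also for its mean, has exact order

$$n^{-(s-1)/(2s+1)}(\log n)^{-(s+2)/(2s+1)}.$$

A wavelet estimator attains this rate adaptively over any compact range of $s>1$. At $s=1$ uniform consistency is impossible. We also find the dependence on $M$, within a factor $\log M$ when $M$ grows slowly and within constants when $M\ge(\log n)^8$.

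*Key words:* Size-biased data; Unknown biasing function; Likelihood ratio order; Nonsmooth functional; Minimax rate.

## 1 Introduction

In a stratified size-biased sample, the observations in stratum $m$ have density

$$f_m(y)=\frac{g_m(y)f(y)}{\mu_m},\qquad m=1,\dots,M, \tag{1}$$

where $f$ is the density of interest, $g_m$ is a biasing function and $\mu_m=\int g_mf$. Ramírez and Vidakovic (2010) introduced a wavelet estimator for this model and proved its consistency when the $g_m$ are known.

Their case study shows how much that assumption asks. A driver with more alcohol in the blood is more likely to appear in accident records, and the effect varies with age. Its size is not known, so the functions $\sqrt y$ and $y$ were assigned to two age groups by subjective judgement. What can be defended in such a study is that each $g_m$ is nondecreasing. We ask what this alone reveals about $f$, and how accurately it can be estimated.

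The theory for known biasing functions is well developed. Vardi (1985), Gill et al. (1988) and Clémençon and Laforgue (2022) treat several samples. Efromovich (2004) gives sharp minimax results for the density, and Chesneau (2010) gives adaptive wavelet rates. Unknown biasing functions have been handled through a parametric form for the bias (Gilbert et al., 1999) or for the density (Sun and Woodroofe, 1997), or through individuals common to two samples (Lloyd and Jones, 2000). Westling et al. (2019) and Mösching and Dümbgen (2020) estimate observed distributions that are ordered by likelihood ratio. Here the observed densities need not be ordered, and the target is their unobserved greatest lower bound $f_*$ in that order. It is a sharp bound in the sense of Manski (2003).

The logarithm of $f_*$ is the integral of a minimum, so it is a nonsmooth functional. For the $\mathcal L_1$ norm of a Hölder signal, Lepski et al. (1999) obtained the upper bound $(n\log n)^{-s/(2s+1)}$ and a lower bound smaller by a logarithmic factor. Following Cai and Low (2011), Han, Jiao and Mukherjee (2020) showed that this upper rate is exact on Besov balls with finite integrability index. To our knowledge, the gap has not been closed on Hölder balls. These works suggest the rate $(n\log n)^{-(s-1)/(2s+1)}$ for our problem.

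We show that the true rate is faster, by the factor $(\log n)^{3/(2s+1)}$. The gain comes from wavelet levels finer than the projection level, which enter the estimator through polynomials of geometrically decreasing degree. To handle many strata we use ideas from the polynomial approximation of Boolean functions.

Section 2 describes $f_*$, constructs the estimator and gives the exact rate for fixed $M$. Section 3 lets $M$ grow. Section 4 contains examples, and Section 5 applies the method to the distance between densities. Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Wavelet density estimator

We observe independent samples of size $n$ from $f_1,\dots,f_M$. Assume that each $\log f_m$ is absolutely continuous on $[0,1]$, with derivative $\theta_m$. Call a positive density $f$ *compatible* if every $f_m/f$ is nondecreasing. Define

$$\theta_*=\min_m\theta_m,\qquad \Lambda_*(y)=\int_0^y\theta_*,\qquad f_*=\frac{e^{\Lambda_*}}{\int_0^1e^{\Lambda_*}}. \tag{2}$$

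A *common factor* of the biasing functions is a positive, nondecreasing, nonconstant $w$ such that every $g_m/w$ is nondecreasing.

**Proposition 2.1.** *A positive density $f$ is compatible if and only if $f_*/f$ is nondecreasing. Hence $f_*$ maximizes $\int\varphi f$ over compatible densities, for every bounded nondecreasing $\varphi$. In (1) with positive nondecreasing $g_m$, we have $f=f_*$ if and only if there is no common factor.*

This is elementary. Lattice properties of such orders are studied by Müller and Scarsini (2006), and the last condition resembles the irreducibility condition for mixtures of Blanchard et al. (2010). For smooth $g_m$ it says that at each $y$ some biasing function has zero derivative. We need not know which one.

For $K>1$, let $\mathcal H(s,K)$ be the class of densities $p\ge1/K$ on $[0,1]$ with

$$\max_{j\le k}\|p^{(j)}\|_\infty+\sup_{x\ne y}\frac{|p^{(k)}(x)-p^{(k)}(y)|}{|x-y|^{s-k}}\le K,\qquad k=\lceil s\rceil-1.$$

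We use two minimax risks:

$$R(n,M)=\inf_{\hat f}\sup\big(\mathbb E\|\hat f-f_*\|_\infty^2\big)^{1/2},\qquad R_0(n,M)=\inf_{\hat T}\sup\Big(\mathbb E\Big|\hat T-\int_0^1yf_*(y)\,dy\Big|^2\Big)^{1/2}.$$

In $R$ the supremum is over $f_1,\dots,f_M\in\mathcal H(s,K)$. In $R_0$ we also require $f_*\in\mathcal H(s,K)$, so $R_0$ concerns the mean of a smooth, point-identified density. Clearly $R_0\le R$. The minimax root mean integrated squared error lies between them, as does the uniform risk for the distribution function.

The estimator needs two tools. The first is an entire function that approximates the minimum. On $\mathbb R^M$ define the norm

$$\|u\|_\star=\sup\{\xi\cdot u:\ \|\xi\|_1\le\sqrt M,\ \|\xi\|_2^2\le\sqrt M\}.$$

Let $\mathcal B(\tau)$ be the space of entire functions $\Psi$ on $\mathbb C^M$ such that $|\Psi(x+iu)|\le C_\Psi e^{\tau\|u\|_\star}$ for all real $x,u$. For these functions, $\|\Psi\|_\infty$ is the supremum over $\mathbb R^M$.

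**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. For $M\ge2$, $0<\varepsilon\le B$ and $\tau=C_0/\varepsilon$, some $\Phi\in\mathcal B(\tau)$ is real on $\mathbb R^M$ and satisfies*

$$|\Phi(x)-\min_mx_m|\le7\varepsilon\ \text{ on }[-B,B]^M,\qquad \|u\cdot\nabla\Phi\|_\infty\le30\varepsilon\tau\|u\|_\star\ \text{ for }u\in\mathbb R^M.$$

The second is a form of the classical isometry between Poisson functionals and entire functions.

**Lemma 2.3.** *Let $\Pi$ be a Poisson process with finite intensity measure $\lambda P$, and let $k$ be a bounded function with values in $\mathbb R^d$. Let $G$ be entire of exponential type and real on $\mathbb R^d$. Put*

$$\hat G=\sum_{S\subset\Pi}\lambda^{-|S|}\Big[\prod_{x\in S}k(x)\cdot\nabla\Big]G(0). \tag{3}$$

*Then $\mathbb E\hat G=G(v)$ and $\mathbb E\hat G^2=\mathbb E|G(v+W)|^2$. Here $v=\int k\,dP$ and $W=(W'+iW'')/\sqrt2$, where $W',W''$ are independent centered Gaussian vectors with covariance $\Sigma=\lambda^{-1}\int kk^{\mathsf T}dP$.*

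We now define the estimator. Fix $1<s_0\le s_1$. Let $P_j(y,x)=\sum_k\phi_{j,k}(y)\phi_{j,k}(x)$ be the projection kernels of a boundary-corrected wavelet basis of regularity greater than $s_1+1$ (Cohen et al., 1993). Put

$$A=\frac{c_0\log n}{\sqrt M},\qquad J(s)=\min\{J:n2^{-J(2s+1)}\le A\}.$$

The constants $c_0,C_1,C_3$ and the odd integer $r$ used below depend only on $s_0,s_1,K$ and the basis. They are chosen in the Appendix. For each level $J(s_1)\le J\le J(s_0)$, let

$$h=2^{-J},\qquad\varepsilon_J=(Anh^3)^{-1/2},$$

and take $\Phi$ from Lemma 2.2 with $\varepsilon=\varepsilon_J$ and $B=K^2$.

Divide each stratum into $2r$ parts of size $n'=\lfloor n/(2r)\rfloor$ and use two parts at a time. From the first, compute the level-$J$ projection estimator of $f_m$ and truncate it to $[1/K,K]$. Call the result $\tilde f_m$. For each $y$, define vectors $v_j\in\mathbb R^M$ by

$$v_{0,m}=\frac{(P_Jf_m)'(y)}{\tilde f_m(y)},\qquad v_{j,m}=\frac{(P_{J+j}f_m-P_{J+j-1}f_m)'(y)}{\tilde f_m(y)},\quad j\ge1. \tag{4}$$

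We want to estimate $\Phi(v_0+v_1+\cdots)$. We replace each translation by $v_j$ with a Taylor polynomial:

$$G(z_0,z_1,\dots)=\Big[\prod_{j\ge1}\sum_{i=0}^{d_j}\frac{(z_j\cdot\nabla)^i}{i!}\Big]\Phi(z_0), \tag{5}$$

where

$$d_j=\lfloor e^2u_j\rfloor,\qquad u_j=C_1\sqrt M\,A\,2^{-j(s_0-1)}.$$

Only finitely many $d_j$ are positive, so $G$ has finitely many arguments.

From the second part of each stratum, keep an independent Poisson number of observations with mean $\lambda=n'/2$. These form a Poisson process on $M$ copies of $[0,1]$. Given the $\tilde f_m$, the quantities (4) are linear functionals of its intensity. Thus (3) gives an unbiased estimator $\hat G(y)$ of $G(v_0,v_1,\dots)$.

Form $\int_0^y\hat G$, replacing it by zero if some Poisson number exceeds $n'$. Let $\hat\Lambda_J$ be the pointwise median of the $r$ independent versions, truncated to $[-K^2,K^2]$. Following Lepski (1991), let $\hat J$ be the smallest level $J$ such that $\|\hat\Lambda_J-\hat\Lambda_{J'}\|_\infty\le2C_3\varepsilon_{J'}$ for all $J<J'\le J(s_0)$. The estimator is

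$$\hat f=\frac{\exp\hat\Lambda_{\hat J}}{\int_0^1\exp\hat\Lambda_{\hat J}}. \tag{6}$$

Averaging over the Poisson numbers removes the randomization without increasing the risk.

**Theorem 2.4.** *Fix $M\ge2$, $K>1$ and $s>1$. As $n\to\infty$,*

$$R_0(n,M)\asymp R(n,M)\asymp n^{-\frac{s-1}{2s+1}}(\log n)^{-\frac{s+2}{2s+1}}.$$

*The estimator (6), which uses $K$ but not $s$, attains this rate for every $s\in[s_0,s_1]$. For $s=1$, $R_0(n,M)$ is bounded away from zero.*

**Remark.** With known biasing functions bounded above and below, the root mean integrated squared error has order $n^{-s/(2s+1)}$, and the mean is estimated at rate $n^{-1/2}$. With unknown monotone biasing functions, the mean is as hard to estimate as the entire density in the uniform norm.

## 3 Extension to many strata

Adding a stratum can only tighten the bound $f_*$, but it adds another noisy candidate to the minimum in (2). The next result measures the cost. Write $\rho=(s-1)/(2s+1)$.

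**Theorem 3.1.** *Let $s>1$ and $K>1$. There are positive constants $c_0,c,C,n_0$, depending only on $s$ and $K$, such that the following hold for $n\ge n_0$ and $M\ge2$.*

*(a) If $\sqrt M\log M\le c_0\log n$, then*

$$\frac{c}{\log M}\,n^{-\rho}\Big(\frac{\sqrt M}{\log n}\Big)^{1-\rho}\le R_0\le R\le C\,n^{-\rho}\Big(\frac{\sqrt M}{\log n}\Big)^{1-\rho}.$$

*(b) If $M\ge(\log n)^8$, then*

$$c\min\Big\{1,\frac{\log M}{n}\Big\}^\rho\le R_0\le R\le C\min\Big\{1,\frac{\log M}{n}\Big\}^\rho.$$

*(c) For all remaining $M$,*

$$c\,n^{-\rho}(\log\log n)^{-2}\le R_0\le R\le C\,n^{-\rho}\log\log n.$$

The upper bound in (a) is attained by (6). In (b) it is enough to substitute linear wavelet estimators into (2). Thus the gain from bias correction has disappeared once there are polylogarithmically many strata.

The factor $\sqrt M$ is the degree that a polynomial needs to detect whether any of $M$ bits equals one (Nisan and Szegedy, 1994). Here the bits record which strata have slope below a given level.

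## 4 Examples

**Example 1.** Let $f$ be uniform, $g_1=e^{au}$ and $g_2=e^{av}$, where $a>0$ and $u,v$ are smooth. Suppose that $u$ increases strictly on $[0,\frac12]$ and is constant afterwards, while $v$ is constant on $[0,\frac12]$ and increases strictly afterwards. As $a\to\infty$ the stratum means tend to $3/4$ and $1$, so neither stratum alone bounds the true mean $1/2$ well. Yet $f_*=f$ for every $a$.

**Example 2.** Ramírez and Vidakovic (2010) consider a $Beta(2,2)$ density with biasing functions $y$, $y^{3/2}$ and $y^2$. Proposition 2.1 applies on compact subintervals of $(0,1)$ and shows that $f_*$ is $Beta(3,2)$. Monotonicity cannot reveal the common factor $y$, and the sharp upper bound for the mean is $3/5$.

**Example 3.** Elicited smooth positive functions $w_m$ can be used as lower limits on the strength of the bias, by assuming only that each $g_m/w_m$ is nondecreasing. Proposition 2.1, applied to the densities proportional to $f_m/w_m$, gives the sharp bound. It equals $f$ if at least one $w_m$ is correct, even when we do not know which.

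## 5 An application to the distance between densities

The proofs also apply without the derivative in (2).

**Corollary 5.1.** *Fix $s>0$, $K>1$ and $M\ge2$. Over $f_1,\dots,f_M\in\mathcal H(s,K)$, the minimax root mean squared error for $\int\min_mf_m$ has exact order*

$$n^{-\frac{s}{2s+1}}(\log n)^{-\frac{s+1}{2s+1}}.$$

*In particular, this is the rate for the total variation distance between two such densities.*

This settles the two-sample density version of the Hölder problem of Lepski et al. (1999), for densities bounded below. It does not conflict with the slower Besov rate, whose lower bound uses occasional large coefficients that a Hölder ball excludes.

## 6 Concluding remarks

When the biasing functions are known only to be nondecreasing, $f_*$ summarizes what the strata say about the population. For a fixed number of strata with positive Hölder densities, we have found the exact rate at which it can be estimated.

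Our description of the dependence on $M$ is not complete. A factor $\log M$ separates the bounds in Theorem 3.1(a), and powers of $\log\log n$ separate those in (c). The estimator (6) was designed to establish the rate, and we make no claim about its computational cost or its behavior in small samples. Densities that vanish and strata of very unequal sizes also remain to be studied.

## 7 Appendix

Constants $c,C$ may change from line to line. They never depend on $n$ or $M$.

### A. Proofs of Proposition 2.1 and the lemmas

*Proof of Proposition 2.1.* Each $f_m/f_*$ is nondecreasing, which proves sufficiency. Conversely, let $f$ be compatible. Then $\log f$ is an absolutely continuous function minus a nondecreasing one, and $(\log f)'\le\theta_*$ almost everywhere. For $x<y$ it follows that

$$\log f(y)-\log f(x)\le\int_x^y(\log f)'\le\Lambda_*(y)-\Lambda_*(x).$$

So $f_*/f$ is nondecreasing. Its covariance with $\varphi$ under $f$ is nonnegative, which gives $\int\varphi f\le\int\varphi f_*$.

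If $f\ne f_*$, then $f_*/f$ is a common factor. If $w$ is a common factor, then $fw$ is compatible after normalization. Hence $f_*/(fw)$ is nondecreasing, which excludes $f=f_*$. □

We use two classical facts (Boas, 1954). An entire function of one variable, of exponential type $a$ and bounded by $1$ on $\mathbb R$, is bounded by $e^{a|\operatorname{Im}z|}$ on $\mathbb C$. Its derivative is bounded by $a$ on $\mathbb R$. Applied to $z\mapsto\Psi(x+zu)$, these give

$$|\Psi(x+iu)|\le\|\Psi\|_\infty e^{\tau\|u\|_\star},\qquad\|u\cdot\nabla\Psi\|_\infty\le\tau\|u\|_\star\|\Psi\|_\infty,\qquad\Psi\in\mathcal B(\tau). \tag{7}$$

The space $\mathcal B(\tau)$ is closed under translation and differentiation, and $\mathcal B(\tau)\mathcal B(\tau')\subset\mathcal B(\tau+\tau')$. Also,

$$\|u\|_\infty\le\|u\|_\star\le\min\{\sqrt M\|u\|_\infty,\ M^{1/4}\|u\|_2\}.$$

*Proof of Lemma 2.2.* We build a test for the sign of the minimum and use it in a binary search. The test is a polynomial form of the search algorithm of Høyer et al. (2003), in the spirit of Beals et al. (2001).

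*Step 1: one coordinate.* For odd $j$, let $\mathrm{Maj}_j(p)=\mathbb P\{\mathrm{Bin}(j,p)>j/2\}$. This polynomial has degree at most $j$ and maps $[0,1]$ into itself. By Hoeffding's inequality it is at most $e^{-j/8}$ on $[0,\frac14]$ and at least $1-e^{-j/8}$ on $[\frac34,1]$.

Let $\chi(t)$ be the integral over $[t,\infty)$ of a Fejér density with mass at least $3/4$ in $[-1,1]$. Composing with majority polynomials gives entire functions $\chi_\ell:\mathbb R\to[0,1]$ of type at most $C\ell$ such that

$$\chi_\ell\ge1-10^{-3\ell}\ \text{ on }(-\infty,-1],\qquad\chi_\ell\le10^{-3\ell}\ \text{ on }[1,\infty).$$

*Step 2: the test.* Let $k=1+\lceil\log_9M\rceil$. For $x\in\mathbb R^M$, take independent Bernoulli variables $\beta_{m\ell}$ with means $\chi_\ell(x_m)$. Put $Z_{m\ell}=\beta_{m1}\cdots\beta_{m\ell}$ and $S_\ell=\sum_mZ_{m\ell}$. Define

$$a_1=1/M,\qquad p_\ell=a_\ell S_\ell,\qquad a_{\ell+1}=a_\ell(3-4p_\ell)^2,\qquad T(x)=\mathbb E\prod_{\ell=1}^k(1-p_\ell)^{10}.$$

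The map $p\mapsto p(3-4p)^2$ sends $\sin^2\varphi$ to $\sin^23\varphi$, and $S_{\ell+1}\le S_\ell$. Hence every $p_\ell$ lies in $[0,1]$, and so does $T(x)$.

If $\min x\ge1$, then $\mathbb Ep_\ell\le9^{\ell-1}10^{-3\ell}$, so $T(x)\ge3/4$.

If $\min x\le-1$, then $S_k\ge1$ with probability at least $0.99$. On that event $\sum_\ell p_\ell\ge1/4$, since otherwise

$$p_k\ge a_k=\frac{9^{k-1}}M\prod_{\ell<k}\Big(1-\frac{4p_\ell}3\Big)^2\ge1-\frac83\cdot\frac14=\frac13,$$

a contradiction. Thus $T(x)\le e^{-5/2}+0.01\le1/4$.

By induction, $p_\ell$ is a polynomial in $S_1,\dots,S_\ell$ with degree at most $3^{\ell-i}$ in $S_i$. The product defining $T$ therefore has degree at most $C\sqrt M3^{-i}$ in $S_i$. Expand it in the $Z_{m\ell}$, using $Z_{m\ell}Z_{m\ell'}=Z_{m,\max(\ell,\ell')}$. Each monomial becomes $\prod_mZ_{m\ell_m}$, where $Z_{m0}=1$ and at most $C\sqrt M3^{-i}$ of the $\ell_m$ equal $i$, for each $i\ge1$.

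The expectation of this monomial is $\prod_m\prod_{i\le\ell_m}\chi_i(x_m)$, which has type at most $C\ell_m^2$ in $x_m$. Since $\sum_m\ell_m^2\le\sum_m\ell_m^4\le C\sqrt M$, we have $\sum_m\ell_m^2|u_m|\le C\|u\|_\star$. Hence $T\in\mathcal B(C)$.

*Step 3: the search.* Let $e_j=(2/3)^{I-j}B$ for $0\le j\le I$, with $I$ chosen so that $2\varepsilon/3<e_0\le\varepsilon$. Start a random walk at $t_I=0$. From $t_j$, move to $t_{j-1}=t_j+e_j/3$ with probability

$$\mathrm{Maj}_{8j+1}\big(T(3(x-t_j\mathbf 1)/e_j)\big),$$

and otherwise to $t_j-e_j/3$. Set $\Phi(x)=\mathbb Et_0$. This is a finite linear combination of products of transition probabilities. Since $\sum_jj/e_j\le C/\varepsilon$, it belongs to $\mathcal B(C_0/\varepsilon)$.

Let $t$ be $\min x$ truncated to $[-B,B]$. The walk stays in $[-B,B]$, and $|t_I-t|\le e_I$. Suppose that $|t_j-t|\le e_j$. If $|t_j-t|\le e_j/3$, either move gives $|t_{j-1}-t|\le e_{j-1}$. Otherwise the move towards $t$ gives this inequality, and that move has probability at least $1-2^{-j}$. A first failure at step $j$ leaves a final error of at most $2e_j$. Therefore, on all of $\mathbb R^M$,

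$$|\Phi(x)-t|\le e_0+2\sum_{j\ge1}2^{-j}e_j\le7\varepsilon.$$

Finally, scale $u$ so that $\tau\|u\|_\star=1$. Then $\|u\|_\infty\le\varepsilon$, so $|\Phi(x+u)-\Phi(x)|\le15\varepsilon$. Taylor's formula and (7) give $\|u\cdot\nabla\Phi\|_\infty\le15\varepsilon+\frac12\|u\cdot\nabla\Phi\|_\infty$, which is the last claim. □

*Proof of Lemma 2.3.* For $G_\xi(z)=e^{\xi\cdot z}$, formula (3) gives $\hat G_\xi=\prod_{x\in\Pi}(1+\xi\cdot k(x)/\lambda)$. For real $\xi,\zeta$, the Poisson generating functional yields

$$\mathbb E\hat G_\xi\hat G_\zeta=\exp\{(\xi+\zeta)\cdot v+\xi^{\mathsf T}\Sigma\zeta\}=\mathbb E\,G_\xi(v+W)\overline{G_\zeta(v+W)}.$$

Comparing Taylor coefficients proves both claims for polynomials. For general $G$, the Taylor polynomials are bounded by $ae^{b|z|}$ and their estimators by $a(1+b)^{|\Pi|}$, for some finite $a,b$. Dominated convergence completes the proof. □

### B. Proofs of the upper bounds

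The kernel $P_j(y,x)$ vanishes for $|x-y|>C2^{-j}$ and reproduces polynomials. For $\nu\in\{0,1\}$ and $p\in\mathcal H(s,K)$ with $s>\nu$, the standard bounds are

$$|\partial_y^\nu P_j(y,x)|\le C2^{j(1+\nu)},\qquad\|(P_jp-p)^{(\nu)}\|_\infty\le C2^{-j(s-\nu)}. \tag{8}$$

For the level-$J$ projection estimators $\hat f_m$, Bernstein's inequality for sums and a union bound then give, at every $y$,

$$\Big(\mathbb E\max_m|\hat f_m^{(\nu)}(y)-f_m^{(\nu)}(y)|^2\Big)^{1/2}\le Ch^{-\nu}\Big(h^s+\sqrt{\frac{\log M}{nh}}+\frac{\log M}{nh}\Big). \tag{9}$$

*Upper bounds in Theorem 3.1(b) and (c).* We may assume that $\log M\le cn$, because $f_*$ is bounded. Take $nh^{2s+1}\asymp\log M$ and estimate $\theta_*$ by $\min_m\hat f_m'/\tilde f_m$. By (9), its root mean squared error is at most $Ch^{s-1}$ at every point. Integrate and truncate to $[-K^2,K^2]$. On functions with this bound, the map $\Lambda\mapsto e^\Lambda/\int e^\Lambda$ is Lipschitz in the uniform norm. Hence $R\le C(\log M/n)^\rho$. □

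*Upper bounds in Theorems 3.1(a) and 2.4.* Here $\log M\le A$. Put $\alpha=1/(4s_1+2)$ and fix an odd $r\ge5/\alpha$. Let $s\in[s_0,s_1]$ and $J(s)\le J\le J(s_0)$, and write $\varepsilon=\varepsilon_J$. The definition of $J(s)$ gives

$$h^{s-1}\le A\varepsilon.$$

We condition on the $\tilde f_m$ and work with complete Poisson processes. These agree with the ones used by the estimator except with probability $Me^{-cn}$.

For $z\in\mathbb C^M$ write $H(z)=\tau(\|\operatorname{Re}z\|_\star+\|\operatorname{Im}z\|_\star)$. Lemma 2.2 and (7) imply that, for $i\ge1$ and real $x$,

$$|(z_1\cdot\nabla)\cdots(z_i\cdot\nabla)\Phi(x+w)|\le30\varepsilon\,e^{H(w)}H(z_1)\cdots H(z_i). \tag{10}$$

By (8), $\|v_j\|_\infty\le CA\varepsilon2^{-j(s_0-1)}$ for $j\ge1$. We choose $C_1$ so that $H(v_j)\le u_j$.

*Bias.* On $\mathcal B(\tau)$, let $\mathcal T_j$ be translation by $v_j$. Write the $j$th operator in (5), at $z_j=v_j$, as $\mathcal T_j-\mathcal R_j$. All these operators commute. Taylor's formula, (7) and (10) give

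$$\|\mathcal R_j\Psi\|_\infty\le\delta_j\|\Psi\|_\infty,\qquad\|\mathcal R_j\Phi\|_\infty\le30\varepsilon\delta_j,\qquad\delta_j=\frac{u_j^{d_j+1}}{(d_j+1)!}.$$

If $u_j<e^{-2}$, then $\delta_j=u_j$. Otherwise $\delta_j\le e^{-e^2u_j}$. Since the $u_j$ form a geometric sequence, $\sum_j\delta_j\le C$. Expanding $\prod_{j\le I}(\mathcal T_j-\mathcal R_j)$ and letting $I\to\infty$ gives

$$\Big|G(v)-\Phi\Big(\sum_{j\ge0}v_j\Big)\Big|\le30\varepsilon\prod_j(1+\delta_j)\le C\varepsilon.$$

The coordinates of $\sum_jv_j$ are $f_m'(y)/\tilde f_m(y)\in[-K^2,K^2]$. Therefore

$$\Big|\mathbb E\hat G(y)-\min_m\frac{f_m'(y)}{\tilde f_m(y)}\Big|\le C\varepsilon. \tag{11}$$

*Variance.* By (10) and the Taylor series, $|\Phi(v_0+w_0)-\Phi(v_0)|\le30\varepsilon(e^{H(w_0)}-1)$. Every other term of (5) contains a derivative and is covered by (10). Hence

$$|G(v+w)-\Phi(v_0)|\le30\varepsilon\,e^{H(w_0)}\prod_{j\ge1}\sum_{i\le d_j}\frac{(u_j+H(w_j))^i}{i!}.$$

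For $x\ge0$ we have $\sum_{i\le d}x^i/i!\le4^{jd}\exp(4^{-j}x)$. Moreover, $\sum_j(jd_j+u_j)\le C\sqrt MA$. It follows that

$$|G(v+w)-\Phi(v_0)|\le30\varepsilon\exp\Big\{C\sqrt MA+\sum_{j\ge0}4^{-j}H(w_j)\Big\}.$$

Apply Lemma 2.3 to $G-\Phi(v_0)$. For each $j$, the $M$ coordinates of $W_j$ are independent. By (8) their variances are at most $C8^j/(nh^3)=C8^jA\varepsilon^2$. Thus

$$4^{-j}H(W_j)\le C2^{-j/2}\sqrt A\,(\|Z_j'\|_\star+\|Z_j''\|_\star),$$

where each of $Z_j',Z_j''$ is a centered Gaussian vector with independent coordinates of variance at most one.

For such a vector $Z$ we have $\mathbb E\|Z\|_\star\le C\sqrt{M\log M}$, and the norm is $M^{1/4}$-Lipschitz. Gaussian concentration gives

$$\mathbb Ee^{t\|Z\|_\star}\le\exp\big(Ct\sqrt{M\log M}+t^2\sqrt M/2\big),\qquad t>0.$$

We combine the levels by Jensen's inequality, with weights proportional to $2^{-j/2}$. This needs no independence between levels. Using $t=C\sqrt A$ and $\log M\le A$, we obtain

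$$\operatorname{Var}\hat G(y)\le V:=C\varepsilon^2e^{C_2\sqrt MA}=C\varepsilon^2n^{C_2c_0}. \tag{12}$$

The constant $C_2$ does not depend on $c_0$. Choose $c_0\le1$ with $C_2c_0\le\alpha/2$.

*Integration.* The variable $\hat G(y)$ depends only on points within $Ch$ of $y$. Divide $[0,1]$ into intervals of length $h$. The integrals of $\hat G-\mathbb E\hat G$ over these intervals split into a bounded number of families of independent variables, each variable having variance at most $h^2V$. By Doob's inequality, their largest partial sum has second moment at most $ChV$. The largest integral of $|\hat G-\mathbb E\hat G|$ over one interval has second moment at most $h^{-1}h^2V$. Hence

$$\mathbb E\sup_y\Big|\int_0^y(\hat G-\mathbb E\hat G)\Big|^2\le ChV. \tag{13}$$

Now remove the conditioning. Replacing $\tilde f_m$ by $f_m$ in (11) changes the integrated minimum by at most $C\int\max_m|\tilde f_m-f_m|$. By (9), this has second moment at most $CA/(nh)=C(Ah\varepsilon)^2$.

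Since $h\le C(\log n/n)^{2\alpha}$, Chebyshev's inequality shows that, for a suitable $C_3$ and large $n$,

$$\mathbb P\Big\{\sup_y\Big|\int_0^y\hat G-\Lambda_*(y)\Big|>C_3\varepsilon_J\Big\}\le n^{-\alpha}.$$

For the median $\hat\Lambda_J$, this probability is at most $2^rn^{-\alpha r/2}\le n^{-2}$.

*Choice of level.* Except with probability $Cn^{-2}\log n$, the bound $\|\hat\Lambda_J-\Lambda_*\|_\infty\le C_3\varepsilon_J$ holds for all $J(s)\le J\le J(s_0)$. Since $\varepsilon_J$ increases with $J$, we then have $\hat J\le J(s)$ and

$$\|\hat\Lambda_{\hat J}-\Lambda_*\|_\infty\le3C_3\varepsilon_{J(s)}\asymp n^{-\rho}A^{\rho-1}.$$

The loss is bounded on the exceptional event, so its contribution is negligible. This proves the upper bounds, simultaneously for $s\in[s_0,s_1]$. □

### C. Proofs of the lower bounds

We use two priors with matching moments, as in Lepski et al. (1999) and Cai and Low (2011). They are assembled by the block composition method for approximate degree (Sherstov, 2013; Bun and Thaler, 2015).

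*Step 1: reduction to one cell.* Choose a smooth $\psi\ne0$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$, such that the positive and negative parts $\psi'_\pm$ of $\psi'$ are smooth. A suitable combination of three disjoint bumps for $\psi'$ will do. For integer $1/h$, a small constant $\kappa$ and vectors $t_k\in[-1,1]^M$, put

$$f_m(y)=1+\kappa h^s\sum_{k=1}^{1/h}t_{km}\,\psi(y/h-k+1). \tag{14}$$

Let $t^-$ and $t^+$ be the smallest and largest coordinates of $t_k$. The map $t\mapsto t/(1+\kappa h^st\psi)$ is increasing, so on cell $k$

$$\theta_*=\kappa h^{s-1}\Big(\frac{t^-\psi'_+}{1+\kappa h^st^-\psi}-\frac{t^+\psi'_-}{1+\kappa h^st^+\psi}\Big).$$

This function is smooth, with $j$th derivative $O(\kappa h^{s-1-j})$. For small $\kappa$, all the $f_m$ and $f_*$ therefore belong to $\mathcal H(s,K)$.

Write $D(t_k)=t^+-t^-$, $\gamma=\int\psi'_+=\int\psi'_-$ and $w(y)=y(1-y)/2$. Expanding (2) and integrating by parts gives $\int yf_*=\frac12+\int w\theta_*+O(h^{2s-2})$. Hence

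$$\int yf_*=\frac12-\kappa\gamma h^{s-1}\Big[h\sum_kw(kh)D(t_k)+O(h+h^{s-1})\Big]. \tag{15}$$

Replace the samples by Poisson processes with intensities $\lambda f_m$, where now $\lambda=8(n+\log M)$. Except with probability $e^{-n}$, each has at least $n$ points, from which the original samples can be drawn. Cells and strata are now independent.

Let $Q_t$ be the law of one cell of one stratum with coefficient $t$. The likelihood ratios $L_t=dQ_t/dQ_0$ satisfy

$$\mathbb E_0L_tL_{t'}=e^{Stt'},\qquad S=\lambda\kappa^2h^{2s+1}\|\psi\|_2^2\le\lambda h^{2s+1}. \tag{16}$$

For a prior $\pi$ on coefficient vectors, write $Q_\pi=\int\bigotimes_mQ_{t_m}\,d\pi(t)$. Suppose that two priors on $[-1,1]^M$ satisfy

$$\|Q_{\pi_0}-Q_{\pi_1}\|_1\le\frac h{10},\qquad\Delta:=\Big|\int D\,d(\pi_0-\pi_1)\Big|\ge C_4(h^{1/2}+h^{s-1}), \tag{17}$$

where $C_4$ is large. Draw the $t_k$ independently from $\pi_i$. By Chebyshev's inequality, the bracket in (15) is within $\Delta/50$ of $\frac1{12}\int D\,d\pi_i$ with probability at least $0.9$.

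An estimator with risk below a small multiple of $\Delta h^{s-1}$ would then distinguish the two priors with each error probability at most $0.2$. This is impossible, because the two laws of the Poisson data are within $\mathcal L_1$ distance $1/10$. So (17) implies

$$R_0\ge c\Delta h^{s-1}. \tag{18}$$

*Step 2: composition.* Put $\eta=1/20$.

**Lemma 7.1.** *Let $L,b\ge1$ be integers with $Lb\le M-1$, and let $0<a\le1$. Suppose that priors $\nu_0,\nu_1$ on $[-1,1]^b$ satisfy*

$$\nu_0\{\max t>0\}\le\eta/L,\qquad\nu_1\{\max t\ge a\}\ge1-\eta,\qquad\delta:=\|Q_{\nu_0}-Q_{\nu_1}\|_1\le\frac1{2L}.$$

*Then there are priors $\pi_0,\pi_1$ on $[-1,1]^M$ with $\Delta\ge a/3$ and $\|Q_{\pi_0}-Q_{\pi_1}\|_1\le2(L\delta)^{\sqrt{\eta L}/2}$.*

*Proof.* Let $p$ be a polynomial of degree at most $d=\lfloor\sqrt{\eta L}/2\rfloor$. On $[0,L]$, Markov's polynomial inequality gives $\|p'\|_\infty\le(\eta/2)\|p\|_\infty$. Also $\|p\|_\infty\le\max_j|p(j)|+\|p'\|_\infty/2$, the maximum being over $j\in\{0,\dots,L\}$. Thus

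$$|p(1)-p(0)|\le\eta\max_j|p(j)|.$$

By the Hahn–Banach theorem, $p(1)-p(0)=\int p\,d\omega$ for all such $p$, where $\omega$ is a signed measure on $\{0,\dots,L\}$ of norm at most $\eta$. Its positive and negative parts have the same mass $z$. Writing $[x]$ for a unit mass at $x$, the probability measures

$$\sigma_0=\frac{[0]+\omega^+}{1+z},\qquad\sigma_1=\frac{[1]+\omega^-}{1+z}$$

have equal moments up to order $d$.

To define $\pi_i$, draw $j$ from $\sigma_i$ and select $j$ of $L$ blocks of size $b$ uniformly at random. Fill the selected blocks independently from $\nu_1$ and the others from $\nu_0$. Give all remaining coordinates a common value, either $0$ or $a$.

Let $U$ be the change in $D$ when this common value moves from $0$ to $a$. Always $|U|\le a$. If all block coordinates are nonpositive, then $U=a$. If one of them is at least $a$, then $U\le0$. These events have probability at least $1-2\eta$ for $i=0$ and $i=1$, respectively. The two expectations of $U$ thus differ by at least $(1-6\eta)a$. One of the two choices of the common value therefore gives $\Delta\ge a/3$.

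Let $x_l$ indicate that block $l$ is selected, and expand

$$\bigotimes_l\big(Q_{\nu_0}+x_l(Q_{\nu_1}-Q_{\nu_0})\big).$$

Given $j$, the expected product of $i$ distinct indicators is a polynomial of degree $i$ in $j$. So all terms with $i\le d$ cancel between the two priors. The remaining terms have total norm at most $\sum_{i>d}(L\delta)^i\le2(L\delta)^{d+1}$. □

*Step 3: few strata.* Let $2\le M\le(\log n)^8$, and put

$$N=\lceil\log M\rceil,\qquad q=\Big\lceil C_5\Big(\frac{\log n}{\sqrt M}+\log M\Big)\Big\rceil,$$

with $C_5$ large. We first find $a\asymp1/(qN)$ such that every polynomial $p$ of degree at most $q$ satisfies

$$|p(a)-p(0)|\le\eta\max\Big\{\sup_{[-1,0]}|p|,\ \frac1M\sup_{[-1,1]}|p|\Big\}. \tag{19}$$

Normalize the maximum to be one. By Bernstein's inequality, the trigonometric polynomial $F(\varphi)=p(\sin\varphi)$ has $|F^{(N)}|\le Mq^N$. Let $F_0$ be its Taylor polynomial of degree $N-1$ at zero, and let $\ell=N/(e^2q)\le1$. For $|\varphi|\le\ell$,

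$$|F(\varphi)-F_0(\varphi)|\le Me^{-N}(|\varphi|/\ell)^N\le|\varphi|/\ell.$$

Hence $|F_0|\le2$ on $[-\ell,0]$. Repeated use of Markov's inequality gives $|F_0^{(i)}(0)|\le2(2N^2/\ell)^i$. At $\varphi=\eta\ell/(10N^2)$ we obtain

$$|F(\varphi)-F(0)|\le2(e^{\eta/5}-1)+\eta/10\le\eta.$$

This proves (19) with $a=\sin\varphi$.

By (19) and the Hahn–Banach theorem, $p(a)-p(0)=\int p\,d\omega$ for all these polynomials, where $\omega$ is a signed measure on $[-1,1]$ with $\|\omega\|\le\eta$ and $|\omega|((0,1])\le\eta/M$. Let $\nu_0$ and $\nu_1$ be the normalized versions of $[0]+\omega^+$ and $[a]+\omega^-$. They have equal moments up to order $q$. They also satisfy the first two conditions of Lemma 7.1 with $b=1$ and $L=M-1$.

Choose $h$ with $\lambda h^{2s+1}\asymp q$ and $S\le q/e^3$. By (16) and the Cauchy–Schwarz inequality,

$$\delta^2\le\sum_{i>q}\frac{S^i}{i!}\Big(\int t^i\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{i>q}e^{-2i}\le e^{-2q}.$$

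For large $C_5$ we have $L\delta\le e^{-q/2}\le1/2$, and Lemma 7.1 gives priors with

$$\|Q_{\pi_0}-Q_{\pi_1}\|_1\le1/n,\qquad\Delta\ge c/(q\log M).$$

Here $h\asymp(q/n)^{1/(2s+1)}$ and $\Delta\ge c(\log n)^{-2}$, so (17) holds for large $n$. By (18),

$$R_0\ge\frac{c\,n^{-\rho}q^{\rho-1}}{\log M}.$$

In case (a), $q\asymp\log n/\sqrt M$. In case (c), $q\le C\log M\le C\log\log n$. This proves both lower bounds, and the lower bound in Theorem 2.4 for $s>1$.

*Step 4: many strata.* Let $M\ge(\log n)^8$. Take $L=\lfloor M^{1/4}\rfloor$, $b=\lfloor(M-1)/L\rfloor$ and $a=1$. Let $\nu_0$ be the unit mass at zero, and let $\nu_1$ be uniform on the $b$ coordinate vectors.

Choose $h\asymp(\log M/\lambda)^{1/(2s+1)}$, with a constant small enough that $S\le\frac18\log M$ and $C_4(h^{1/2}+h^{s-1})\le1/3$. By (16),

$$\delta^2\le(e^S-1)/b,\qquad\text{so}\qquad L\delta\le CM^{-1/16}.$$

For large $n$, Lemma 7.1 gives $\Delta\ge1/3$ and a distance of at most $2\exp(-cM^{1/8}\log M)\le1/n\le h/10$. Now (18) gives

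$$R_0\ge c\Big(\frac{\log M}{n+\log M}\Big)^\rho,$$

which proves (b).

*Step 5: the case $s=1$.* Compare the model in which all strata are uniform with the model in which only $f_2$ is changed, to $1+\kappa h\sin(2\pi y/h)$, with $1/h$ an integer. For small $\kappa$, both are allowed in $R_0$. Fix $n$ and let $h\to0$. The total variation distance between the two laws of the data tends to zero. In the second model, $\Lambda_*(y)\to-2\kappa y$ uniformly, so the mean of $f_*$ stays a fixed distance from $1/2$. Hence $R_0\ge c$.

This completes the proofs of Theorems 2.4 and 3.1. □

### D. Proof of Corollary 5.1

For the upper bound, remove the derivatives and the denominators from (4). Take $J=J(s)$, $\varepsilon=(Anh)^{-1/2}$ and $u_j=C_1\sqrt MA2^{-js}$. Then $h^s\le A\varepsilon$, so again $H(v_j)\le u_j$. The coordinates of $W_j$ have variance at most $C2^jA\varepsilon^2$.

These are the bounds used to derive (11)–(13), which therefore hold with target $\min_mf_m(y)$. For small $c_0$, the estimator $\int_0^1\hat G$, truncated to $[0,1]$, has root mean squared error at most $C\varepsilon\asymp h^s/A$. This is the stated rate.

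For the lower bound, the densities (14) satisfy exactly

$$\int\min_mf_m=1-\frac{\kappa\|\psi\|_1}{2}\,h^s\cdot h\sum_kD(t_k).$$

Use this in place of (15). The second condition in (17) becomes $\Delta\ge C_4h^{1/2}$, and (18) becomes a lower bound of $c\Delta h^s$. For fixed $M$, the priors of Step 3 have $\Delta\ge c/\log n$ and $h\asymp(\log n/n)^{1/(2s+1)}$, which gives the same rate. □
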